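# A short convergence proof for the inexact and shifted GSOR methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edalatpour, Hezari and Salkuyeh proved convergence theorems for the inexact GSOR and the shifted GSOR methods for $(W+iT)z=b$, where $W$ is real symmetric positive definite and $T$ is real symmetric. The theorems assume that the relaxation parameter lies in the relevant GSOR convergence interval, and that the inner solves are accurate enough or the inner iterations numerous enough. We give short, self-contained proofs of both. The two matrices of the GSOR splitting have a symmetric sum, and a difference of squares shows that this sum defines a norm in which GSOR contracts. This replaces both the eigenvalue analysis of GSOR and the approximation of spectral radii by norms. For the shifted method with one inner iteration, the same argument gives the exact convergence region and removes the assumption that the shift is small.

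**Keywords:** Complex symmetric systems, GSOR method, inexact iteration, shift splitting, energy norm.

**AMS Subject Classification:** 65F10.

## 1 Introduction

We are concerned with the linear system

$$(W+iT)(x+iy)=f+ig, \tag{1}$$

where $x,y,f,g\in\mathbb R^n$. Throughout, $W,T\in\mathbb R^{n\times n}$ are symmetric and $W$ is positive definite. Problems of this kind occur in structural dynamics, wave propagation and optical tomography; see [4] for an account.

The HSS method [2] and its modification MHSS [1] treat (1) in complex arithmetic. Alternatively, one can separate real and imaginary parts to get

$$\mathcal Cu\equiv\begin{bmatrix}W&-T\\ T&W\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}\equiv d. \tag{2}$$

Salkuyeh et al. [11] solved (2) by the following generalized successive overrelaxation (GSOR) scheme.

**The GSOR iteration method**

*Choose $\beta>0$ and $u_0\in\mathbb R^{2n}$. For $k=0,1,2,\ldots$, solve $\mathcal M_\beta u_{k+1}=\mathcal N_\beta u_k+\beta d$, where $\beta\mathcal C=\mathcal M_\beta-\mathcal N_\beta$ is the splitting*

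$$\mathcal M_\beta=\begin{bmatrix}W&0\\ \beta T&W\end{bmatrix},\qquad \mathcal N_\beta=\begin{bmatrix}(1-\beta)W&\beta T\\ 0&(1-\beta)W\end{bmatrix}. \tag{3}$$

They derived a quadratic equation for the eigenvalues of $\mathcal M_\beta^{-1}\mathcal N_\beta$ and applied a root-location criterion. This showed that the method converges exactly when $\beta<2/(1+\rho(S))$, where $S=W^{-1}T$.

Edalatpour et al. [6] then introduced an inexact and a shifted variant, whose convergence theorems [6, Theorems 2 and 3] are the main results of their paper. Both proofs start from the spectral convergence of GSOR and invoke the existence of an induced norm arbitrarily close to the spectral radius. For the shifted method, they also unroll the inner iteration and evaluate a geometric sum of matrices.

In this paper we prove both theorems without these steps, and we assume no result of [6] or [11]. The key observation is that

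$$\mathcal P_\beta:=\mathcal M_\beta+\mathcal N_\beta=\begin{bmatrix}(2-\beta)W&\beta T\\ \beta T&(2-\beta)W\end{bmatrix} \tag{4}$$

is symmetric. Its quadratic form supplies the norm whose existence is asserted in [6, Theorem 2].

The tools have a long history. Lemma 1 below is a weighted form of Kellogg's contraction lemma for the Cayley transform [8], a principle that also underlies the shift-splitting iteration of Bai et al. [3]. Its converse follows the classical Ostrowski–Reich argument (see [12]). Triangular splittings whose two matrices have a symmetric sum are the basis of the skew-symmetric methods of Krukier et al. [9]. Chen and Wei [5, Section 3.4] used a closely related Lyapunov function for a different overrelaxation scheme on shifted skew-symmetric systems. Comparing an inner iterate with the exact inner solution is standard for two-stage methods [10, 7]. Our contribution is to recognize the structure (4) in GSOR and to derive the theorems of [6] from it.

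We write $\rho(\cdot)$ for the spectral radius, $z^H$ for the conjugate transpose, and $\|z\|_{\mathcal P}=(z^H\mathcal Pz)^{1/2}$ for a symmetric positive definite $\mathcal P$. Matrix norms are always induced. The set of $\beta>0$ for which GSOR for (2) converges from every initial guess is denoted by $\mathcal I_{\mathcal C}$. Since the off-diagonal part of $\mathcal C$ is skew-symmetric,

$$\operatorname{Re}\,z^H\mathcal Cz\ \ge\ \lambda_{\min}(W)\,\|z\|_2^2,\qquad z\in\mathbb C^{2n}. \tag{5}$$

In particular, (2) has a unique solution $u^*$.

Section 2 treats the inexact method and Section 3 the shifted method. Section 4 shows by an example that the hypothesis on the inner iteration counts cannot be omitted. Section 5 concludes the paper.

## 2 The inexact GSOR method

The inexact method allows a relative residual in the solve with $\mathcal M_\beta$. We state it in the form analyzed in [6, Theorem 2].

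**The IGSOR iteration method**

*Choose $\beta>0$, $\bar u_0$, a norm and tolerances $\epsilon_k\ge0$. For $k=0,1,2,\ldots$, put $\bar r_k=\beta(d-\mathcal C\bar u_k)$ and*

$$\bar u_{k+1}=\bar u_k+\bar z_k,\qquad\text{where}\quad \mathcal M_\beta\bar z_k=\bar r_k+\bar v_k,\quad \|\bar v_k\|\le\epsilon_k\|\bar r_k\|. \tag{6}$$

All of our results rest on the next lemma.

**Lemma 1.** *Let $\mathcal M,\mathcal N$ be real square matrices with $\mathcal M$ nonsingular, and put $\mathcal R=\mathcal M^{-1}\mathcal N$. Assume that $\mathcal P=\mathcal M+\mathcal N$ is symmetric and that $\operatorname{Re}\,z^H(\mathcal M-\mathcal N)z>0$ for all $z\ne0$. If $\mathcal P$ is positive definite, then $\|\mathcal R\|_{\mathcal P}<1$. Conversely, if $\mathcal R^k\to0$, then $\mathcal P$ is positive definite.*

*Proof.* Let $e\neq0$, $e'=\mathcal Re$ and $z=e+e'$. The equation $\mathcal Me'=\mathcal Ne$ can be rewritten as $\mathcal P(e-e')=(\mathcal M-\mathcal N)z$. Since $\mathcal P$ is symmetric,

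$$e^H\mathcal Pe-(e')^H\mathcal Pe'=\operatorname{Re}\,(e+e')^H\mathcal P(e-e')=\operatorname{Re}\,z^H(\mathcal M-\mathcal N)z. \tag{7}$$

If $\mathcal P$ is positive definite, then $z=\mathcal M^{-1}\mathcal Pe\ne0$, so $\|\mathcal Re\|_{\mathcal P}<\|e\|_{\mathcal P}$. Compactness of the unit sphere gives $\|\mathcal R\|_{\mathcal P}<1$.

If $\mathcal R^k\to0$, then $\mathcal Re\ne-e$, so again $z\ne0$. By (7), the numbers $(\mathcal R^ke)^H\mathcal P(\mathcal R^ke)$, $k\ge0$, never increase, and they drop strictly at the first step. As they tend to zero, $e^H\mathcal Pe>0$. □

**Lemma 2.** *For $\beta>0$ the following are equivalent:*

*(i) $\beta\in\mathcal I_{\mathcal C}$;*

*(ii) $\mathcal P_\beta$ is positive definite;*

*(iii) $\beta<2/(1+\rho(S))$.*

*When they hold, $\|\mathcal M_\beta^{-1}\mathcal N_\beta\|_{\mathcal P_\beta}<1$.*

*Proof.* By (4) and (5), Lemma 1 applies to the splitting (3). This gives (i) ⇔ (ii) and the norm bound. In the variables $(x\pm y)/\sqrt2$, the matrix $\mathcal P_\beta$ is block diagonal with blocks $(2-\beta)W\pm\beta T$. These are congruent to $(2-\beta)I\pm\beta W^{-1/2}TW^{-1/2}$, and $W^{-1/2}TW^{-1/2}$ is symmetric and similar to $S$. Hence both blocks are positive definite exactly when $2-\beta>\beta\rho(S)$, which is (iii). □

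Lemma 2 recovers the convergence interval of [11]. We can now prove [6, Theorem 2], with the norm made explicit.

**Theorem 1.** *Let $W$ be symmetric positive definite, $T$ symmetric and $\beta\in\mathcal I_{\mathcal C}$. There is a norm on $\mathbb C^{2n}$ with $\|\mathcal M_\beta^{-1}\mathcal N_\beta\|<1$, namely $\|\cdot\|_{\mathcal P_\beta}$. In this norm, or any other with this property, let $\{\bar u_k\}$ satisfy (6) and put $\varepsilon=\sup_k\epsilon_k$. Then*

$$\|\bar u_{k+1}-u^*\|\le\big(\|\mathcal M_\beta^{-1}\mathcal N_\beta\|+\varepsilon\beta\|\mathcal M_\beta^{-1}\|\,\|\mathcal C\|\big)\,\|\bar u_k-u^*\|. \tag{8}$$

*Consequently $\bar u_k\to u^*$ whenever*

$$\varepsilon<\frac{1-\|\mathcal M_\beta^{-1}\mathcal N_\beta\|}{\beta\|\mathcal M_\beta^{-1}\|\,\|\mathcal C\|}. \tag{9}$$

*Proof.* Lemma 2 provides the norm. The rest is the usual perturbation estimate, as in [6]. With $e_k=\bar u_k-u^*$ we have $\bar r_k=-\beta\mathcal Ce_k=(\mathcal N_\beta-\mathcal M_\beta)e_k$, so

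$$e_{k+1}=\mathcal M_\beta^{-1}\mathcal N_\beta e_k+\mathcal M_\beta^{-1}\bar v_k,\qquad \|\bar v_k\|\le\varepsilon\beta\|\mathcal C\|\,\|e_k\|.$$

Taking norms gives (8), and (9) says that the constant in (8) is less than one. □

## 3 The shifted GSOR method

For $\alpha>0$, the matrix $\mathcal C+\alpha I$ has the form (2) with $W+\alpha I$ in place of $W$. Let $\beta(\mathcal C+\alpha I)=\mathcal F_\beta-\mathcal G_\beta$ be its GSOR splitting, obtained from (3) by the same replacement, and put

$$\mathcal T_\beta=\mathcal F_\beta^{-1}\mathcal G_\beta,\qquad \mathcal H_\alpha=\alpha(\mathcal C+\alpha I)^{-1}.$$

**The shifted GSOR iteration method**

*Choose $\alpha,\beta>0$, $u_0$ and positive integers $l_0,l_1,\ldots$. For $k=0,1,2,\ldots$, let $u_{k+1}$ be the result of $l_k$ GSOR steps with parameter $\beta$, started at $u_k$, for the system*

$$(\mathcal C+\alpha I)w=\alpha u_k+d. \tag{10}$$

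The statement of [6, Theorem 3] involves a norm and a number $\eta\in(0,1)$ that are specified only in its proof. There $\eta=(1+\rho(\mathcal H_\alpha))/2$, and the norm is chosen so that $\|\mathcal H_\alpha\|\le\eta$. The next theorem covers that choice and every other pair satisfying this inequality. Section 4 shows that the inequality cannot be dropped.

**Theorem 2.** *Let $W$ be symmetric positive definite, $T$ symmetric, $\alpha>0$ and $\beta\in\mathcal I_{\mathcal C+\alpha I}$. There are a norm on $\mathbb C^{2n}$ and an $\eta\in(0,1)$ with $\|\mathcal H_\alpha\|\le\eta$, for instance the Euclidean norm and $\eta=\alpha/(\alpha+\lambda_{\min}(W))$. For any such pair there is a natural number $N$ with*

$$\|\mathcal T_\beta^s\|<\frac{1-\eta}{1+\eta}\qquad\text{for all } s\ge N. \tag{11}$$

*If $N$ satisfies (11) and $\liminf_{k\to\infty}l_k\ge N$, then the shifted GSOR iterates converge to $u^*$ from every initial guess.*

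*Proof.* If $h=\mathcal H_\alpha e$, then (5) gives

$$(\alpha+\lambda_{\min}(W))\|h\|_2^2\le\operatorname{Re}\,h^H(\mathcal C+\alpha I)h=\alpha\operatorname{Re}\,h^He\le\alpha\|h\|_2\|e\|_2,$$

which proves the first assertion. By Lemma 2 for $\mathcal C+\alpha I$, we have $\mathcal T_\beta^s\to0$. Hence $N$ exists, and for any $N$ satisfying (11) the maximum $\tau=\max_{s\ge N}\|\mathcal T_\beta^s\|$ is attained. Thus $\eta+(1+\eta)\tau<1$.

Put $e_k=u_k-u^*$. The exact solution of (10) is $w=u^*+\mathcal H_\alpha e_k$. Each inner step multiplies the difference from $w$ by $\mathcal T_\beta$, so

$$e_{k+1}-\mathcal H_\alpha e_k=\mathcal T_\beta^{l_k}(e_k-\mathcal H_\alpha e_k).$$

For all large $k$ we have $l_k\ge N$, and then $\|e_{k+1}\|\le(\eta+(1+\eta)\tau)\|e_k\|$. Therefore $e_k\to0$. □

We turn to the case $l_k=1$ for all $k$.

**The shifted GSOR iteration method (special case)**

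*Choose $\alpha,\beta>0$ and $u_0$. For $k=0,1,2,\ldots$, solve*

$$\mathcal F_\beta u_{k+1}=(\mathcal G_\beta+\alpha\beta I)u_k+\beta d. \tag{12}$$

Convergence of (12) is stated in [6, Corollary 1] for $\beta\in\mathcal I_{\mathcal C+\alpha I}$ and sufficiently small $\alpha$. Lemma 1 gives more.

**Corollary 1.** *Let $W$ be symmetric positive definite, $T$ symmetric and $\alpha,\beta>0$. The iteration (12) converges to $u^*$ from every initial guess if and only if $\mathcal P_\beta+2\alpha I$ is positive definite. In particular, it converges for every $\alpha>0$ and every $\beta\in\mathcal I_{\mathcal C+\alpha I}$.*

*Proof.* The matrices $\mathcal F_\beta$ and $\mathcal G_\beta+\alpha\beta I$ have difference $\beta\mathcal C$ and sum $\mathcal P_\beta+2\alpha I$, so Lemma 1 gives the equivalence. If $\beta\in\mathcal I_{\mathcal C+\alpha I}$, then $\mathcal F_\beta+\mathcal G_\beta$ is positive definite by Lemma 2, and it remains so after adding $\alpha\beta I$. □

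## 4 An example

In view of Corollary 1, one might expect Theorem 2 to hold for arbitrary inner iteration counts. It does not. The example below is not needed for the preceding proofs.

**Example 1.** Take $n=1$, $d=0$, $\alpha=\beta=1$, $W=\delta>0$ and $T=\mu=4/5$, and put $\nu=1-\mu^2=9/25$. Since $\mu/(1+\delta)<1$, Lemma 2 gives $\beta\in\mathcal I_{\mathcal C+\alpha I}$. An inner step reads

$$(1+\delta)x^{l+1}=x_k+\mu y^l,\qquad (1+\delta)y^{l+1}=y_k-\mu x^{l+1},$$

starting from $(x^0,y^0)=(x_k,y_k)$. Let $E_l$ be the matrix of an outer step with $l$ inner steps. It depends continuously on $\delta\ge0$, and at $\delta=0$,

$$E_1=\begin{bmatrix}1&\mu\\-\mu&\nu\end{bmatrix},\qquad E_2=\begin{bmatrix}\nu&\mu\nu\\-\mu\nu&1-\mu^2\nu\end{bmatrix}.$$

Here $\det E_1=1$, $\det E_2=\nu$, $\operatorname{tr}E_2=1+\nu^2$ and $\operatorname{tr}(E_2E_1)=\nu^2+\nu^3$. The Cayley–Hamilton theorem gives $E_1^3=(\nu^2+2\nu)E_1-(1+\nu)I$. Hence

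$$\det(I+E_2E_1^3)=1+\nu+\operatorname{tr}(E_2E_1^3)=\nu^2(1+\nu)(\nu^2+2\nu-1)<0.$$

The determinant stays negative for small $\delta>0$, so $E_2E_1^3$ has a real eigenvalue less than $-1$. With the periodic counts $1,1,1,2,1,1,1,2,\ldots$, the method therefore diverges from a corresponding eigenvector, although it converges when every $l_k$ equals $1$.

The example also shows why the norm and $\eta$ in Theorem 2 must be tied to $\mathcal H_\alpha$. In the norm defined by $\mathcal F_\beta+\mathcal G_\beta$, Lemma 2 gives $\|\mathcal T_\beta\|<1$. Thus (11) by itself holds with $N=1$ for all sufficiently small $\eta>0$, and yet the method diverges.

## 5 Conclusion

For $W$ symmetric positive definite and $T$ symmetric, the identity (7) yields both the GSOR convergence interval and an explicit norm in which GSOR contracts on that interval. The theorems of [6] on the inexact and shifted methods then follow from one error relation each. The same identity gives the exact convergence region of the shifted method with one inner iteration. When the inner iteration counts vary, some restriction on them is necessary.

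## References

[1] Z.-Z. Bai, M. Benzi, F. Chen, *Modified HSS iteration methods for a class of complex symmetric linear systems*, Computing **87** (2010) 93–111.

[2] Z.-Z. Bai, G. H. Golub, M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl. **24** (2003) 603–626.

[3] Z.-Z. Bai, J.-F. Yin, Y.-F. Su, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math. **24** (2006) 539–552.

[4] M. Benzi, D. Bertaccini, *Block preconditioning of real-valued iterative algorithms for complex linear systems*, IMA J. Numer. Anal. **28** (2008) 598–618.

[5] L. Chen, J. Wei, *Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations*, arXiv:2303.09009.

[6] V. Edalatpour, D. Hezari, D. K. Salkuyeh, *Two efficient inexact algorithms for a class of large sparse complex linear systems*, Mediterr. J. Math. **13** (2016).

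[7] A. Frommer, D. B. Szyld, *H-splittings and two-stage iterative methods*, Numer. Math. **63** (1992) 345–356.

[8] R. B. Kellogg, *Another alternating-direction-implicit method*, J. Soc. Indust. Appl. Math. **11** (1963) 976–979.

[9] L. A. Krukier, L. G. Chikina, T. V. Belokon, *Triangular skew-symmetric iterative solvers for strongly nonsymmetric positive real linear system of equations*, Appl. Numer. Math. **41** (2002) 89–105.

[10] N. K. Nichols, *On the convergence of two-stage iterative processes for solving linear equations*, SIAM J. Numer. Anal. **10** (1973) 460–469.

[11] D. K. Salkuyeh, D. Hezari, V. Edalatpour, *Generalized SOR iterative method for a class of complex symmetric linear system of equations*, Int. J. Comput. Math. **92** (2015) 802–815, arXiv:1403.5902.

[12] R. S. Varga, *Matrix Iterative Analysis*, 2nd edition, Springer, Berlin, 2000.
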